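# OPTIMAL ASSIGNMENTS IN LINEAR EXPECTED TIME FOR I.I.D. COSTS OF ANY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized heuristic for the $m\times m$ assignment problem that takes $O(m^2)$ time on every input. Costs are only added, subtracted and compared, at unit time per operation. If the costs are independent and identically distributed, with any distribution on the real line, it finds an optimal assignment and a dual certificate with probability $1-O(\exp(-m^{1/250}))$.

Such problems can therefore be solved exactly in $O(m^2)$ expected time. This is linear in the size of the input, and removes the logarithm from Karp's bound of 1980. More generally, the expected time is $O(mn)$ for $m\times n$ matrices, $m\le n$, whose rows are independent and each exchangeable up to a constant factor. For square matrices of independent uniform costs on $[0,1]$, we obtain expected total cost less than $\pi^2/6$ in $O(m^2)$ worst-case time. This replaces the constant 6 in Lai's theorem by the best possible one.

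# CHAPTER I

# Introduction

Each of $m$ workers must be given a different one of $n\ge m$ jobs, and giving job $j$ to worker $i$ costs $c_{ij}$. We seek the assignment of least total cost. Reading the costs takes $mn$ steps, and it is natural to ask how much can be done in time of this order.

For $m=n$ and independent uniform costs on $[0,1]$, Lai [13] found in $O(m^2)$ time an assignment of expected cost less than 6. We show that, with high probability, the same time suffices to find the optimum itself, whatever the common distribution of the costs.

## I.1 Preliminary definitions

Workers are called *rows* and jobs *columns*. An *instance* is a bipartite graph on rows and columns, with real edge costs. An *assignment* is a matching that covers all the rows. A vertex not covered by a matching is *exposed*. The complete instance is identified with its matrix $C=(c_{ij})$.

Our machine has words of $O(\log n)$ bits and draws a uniform random integer from a given range in one step. It also adds, subtracts or compares two real numbers in one step. No other arithmetic on real numbers is allowed.

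Let $\kappa\ge1$. A random matrix $C$ is *$\kappa$-exchangeable* if its rows $c_i$ are independent and

$$P(\tau c_i\in B)\le\kappa\,P(c_i\in B)$$

for every $i$, every transposition $\tau$ of two coordinates and every Borel set $B$. Examples are:

1. Independent entries, identically distributed within each row ($\kappa=1$). Different rows may have different distributions.
2. An arbitrary matrix whose rows have been shuffled independently and uniformly ($\kappa=1$).
3. Independent entries whose densities satisfy $f_{ij}\le\lambda f_{ij'}$ for all $i,j,j'$ ($\kappa=\lambda^2$).

Throughout, $\kappa$ is fixed. Implied constants may depend on $\kappa$, but on nothing else about the distribution.

## I.2 Previous work

### I.2.1 Assignment problem formulation

Consider an instance with costs $w_{ij}$. A *price vector* gives each column a number $p_j\ge0$. Put

$$u_i(p)=\min_j\,(w_{ij}+p_j).$$

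Row $i$ is *tight* to column $j$ if $j$ attains this minimum. A pair $(M,p)$ is an *equilibrium* if $M$ is a matching of tight edges and every exposed column has price zero.

These are the classical optimality conditions. Every matching of the same rows costs at least $\sum_i u_i(p)-\sum_jp_j$, where $i$ ranges over those rows, and $M$ attains this value.

### I.2.2 Exact algorithms

The Hungarian method takes $O(m^2n)$ time. It adds the rows to an equilibrium one at a time, each by one run of Dijkstra's algorithm. Karp [11] gave an implementation with expected time $O(mn\log n)$ for the matrices of example 1.

For uniformly distributed costs and $m=n$, Schwartz, Steger and Weißl [19] discard the expensive edges. They obtain expected time $O(m^2\log m)$ for real costs and $O(m^2)$ for integer costs.

For arbitrary polynomially bounded integer costs, the square problem can be solved in time $m^2(\log m)^{O(1)}$ [5]. A problem with such costs and $N$ edges can be solved in time $N^{1+o(1)}$ [6, 4].

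A general distribution presents two obstacles. First, the optimum need not lie among the cheapest few entries of the rows. For example, if the rows have widely separated scales, they in effect choose in turn, and the last takes whichever column is left. Second, the costs may have atoms and may span any number of orders of magnitude, so they cannot simply be rounded to short integers.

### I.2.3 Approximate algorithms

The results here concern square matrices of independent uniform costs. Lai's heuristic [13], published by Avis and Lai [2], solves the problem on a subgraph of $O(m)$ cheap edges. Karp, Rinnooy Kan and Vohra [12] lowered the expected cost from 6 to $3+o(1)$, still in $O(m^2)$ time. Salez and Shah [18] showed that belief propagation asymptotically reaches any fixed accuracy in $O(m^2)$ time.

### I.2.4 Expected value of the assignment sum

Walkup [21] bounded the expected optimum for uniform costs by 3, and Aldous [1] proved that it tends to $\pi^2/6$. For independent exponential costs of mean one it equals $\sum_{k=1}^m k^{-2}$ [14, 16].

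## I.3 Summary of results

Our main result, Theorem 2, is a heuristic that always stops in $O(mn)$ time. On a $\kappa$-exchangeable matrix it returns a certified optimum with probability $1-O(\exp(-m^{1/250}))$. It needs no knowledge of the distribution or of $\kappa$. It has three stages:

1. Keep a short list of cheap entries in each row, and round the *differences* between them according to their empirical quantiles. The rounded costs are signed sums of a small stock of real numbers, which makes the rounded problem quick to solve.
2. Restore the true costs row by row in random order, using bisection to skip to the places where the optimum changes.
3. Match the few remaining rows in the complete instance.

The main new estimate is Theorem 1. It shows, for every $\kappa$-exchangeable matrix, that the optimum seldom changes in the second stage.

Several ideas are borrowed.

- Keeping cheap edges follows [21, 13].
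- The search in the third stage and its coupon-collector analysis are Karp's [11].
- The comparison of price vectors is the argument for minimal prices of Demange, Gale and Sotomayor [7].
- The rounded problem is solved by the edge-deletion method of Tardos [20]. Its rounds are counted by a version of Goemans's lemma on geometric sequences (see [17]).
- The proof of Theorem 1 uses the cost of forbidding a column, as in the cavity method (see [1]). It is also related to the isolation lemma [15].

# CHAPTER II

# A heuristic for the assignment problem

Assume $m\ge3$; smaller problems are given to the Hungarian method. Set

$$d=\lceil m^{1/40}\rceil,\qquad s=\lceil m^{1/10}\rceil,\qquad r=\lceil m/d\rceil,\qquad h=\lceil m^{1/200}\rceil .$$

We use two published results as subroutines.

**Fact A.** Suppose that a bipartite graph has $N$ edges, a perfect matching, and integer costs bounded by a polynomial in $N$. A minimum-cost perfect matching and an optimal integer dual solution can be found in expected time $N^{1+o(1)}$.

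The matching comes from the minimum-cost flow algorithm of [4, Theorem 1.1]. The dual solution comes from one shortest-path computation in the residual graph, which takes near-linear time for integer lengths [3].

**Fact B** (Huang, Jin and Quanrud [10, Theorem 1.1], improving Fineman [8]). Given a digraph with $O(N)$ vertices and arcs and with real lengths, one can find the distances from a source, or detect a negative cycle, in expected time $N^{9/5+o(1)}$. Lengths are only added, subtracted and compared.

Both subroutines always answer correctly. A faster algorithm for real lengths has appeared [9], but we do not need it.

## II.1 The lists

Order each row by cost, breaking ties by an independent uniform ordering of its columns. Let $x_{ia}$ be the $a$th value in row $i$, and let $\pi_i(a)$ be its column. We call $(x,\pi)$ the *lists*.

The rows are not actually sorted. We build a heap for each row, in total time $O(mn)$. Successive entries are extracted and stored when first needed, in time $O(\log n)$ each.

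It is convenient to have

$$x_{i1}<x_{i2}<\dots<x_{in}.\tag{1}$$

For this purpose we replace $x_{ia}$ by the pair $(x_{ia},a)$, add pairs coordinatewise, and compare them lexicographically.

The heuristic makes a number of steps bounded in terms of $m$ and $n$, so only finitely many integer combinations of the pairs can arise. Hence there is an $\varepsilon>0$, depending only on $x$, for which it behaves exactly as on the real costs $x_{ia}+a\varepsilon$. We analyse it on these real costs, which satisfy (1), and continue to write $x_{ia}$ and $c_{ij}$ for them. The first coordinates of the final prices give an equilibrium for the original costs.

## II.2 The rounded costs

Form the differences

$$\Delta_{iab}=x_{ib}-x_{ia},\qquad 1\le i\le m,\quad 1\le a<b\le d+1,$$

and sort them all together, keeping repetitions. The values in positions $1,s+1,2s+1,\dots$ and in the last position are the *landmarks*. Their number is

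$$q=O(md^2/s)=O(m^{0.95}).$$

Let $\Delta^-_{iab}$ be the largest landmark that is at most $\Delta_{iab}$. Let $\Delta^+_{iab}$ be the smallest that is at least $\Delta_{iab}$.

For each row $i$ form a digraph on $\{1,\dots,d+1\}$. For $a<b$, the arc $a\to b$ has length $\Delta^+_{iab}$ and the arc $b\to a$ has length $-\Delta^-_{iab}$. Every arc $a\to a'$ has length at least $x_{ia'}-x_{ia}$, so there is no negative cycle. The *rounded cost* $y_{ia}$ is the distance from $1$ to $a$. It is a signed sum of at most $d$ landmarks, and

$$\Delta^-_{iab}\le y_{ib}-y_{ia}\le\Delta^+_{iab}.\tag{2}$$

The rounded costs depend on $x$ but not on $\pi$. Sorting and the Bellman–Ford algorithm compute them in time $O(md^3+md^2\log m)$.

## II.3 The sparse instances

In a *sparse instance*, row $i$ has $d+1$ options. For $a\le d$, option $a$ is the column $\pi_i(a)$. Option $d+1$ is a new *private* column, adjacent to no other row. The row is *true* if its options cost $x_{i1},\dots,x_{i,d+1}$, and *rounded* if they cost $y_{i1},\dots,y_{i,d+1}$.

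Choose a uniformly random order $i_1,\dots,i_m$ of the rows, and set the last $r$ aside. For $0\le t\le m-r$, let $H_t$ be the sparse instance with true rows $i_1,\dots,i_t$ and rounded rows $i_{t+1},\dots,i_{m-r}$. All the $H_t$ have the same graph, with $N=O(md)=O(m^{1.025})$ edges.

The heuristic is shown in figure 1. The operations in figure 2 are supplied by Lemmas 2 and 3 below.

**Figure 1. The heuristic QHEUR.**

```
PROCEDURE QHEUR[C]
BEGIN
  1. Build the heaps for the lists.
  2. Compute the landmarks and the rounded costs.
  3. Run REPAIR independently up to h times, abandoning each
     run after m^1.98 steps. Let (M,p) be the output of the
     first run that finishes. If none finishes, FAIL.
  4. Delete the private columns, exposing the rows matched to
     them. Give price 0 to the columns that have no price.
  5. FOR each exposed row i of C DO AUGMENT[M,p,i].
     FAIL if this loop exceeds m^1.99 steps, an access to a
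     list counting as one step.
  6. RETURN (M,p).
END.
```

**Figure 2. Algorithm to restore the true costs.**

```
PROCEDURE REPAIR
BEGIN
  Choose the random order of the rows.
  M ← an optimal assignment of H_0;  t ← 0
  WHILE M is not optimal for H_(m-r) DO
     By bisection between t and m-r, find t' > t such that
        M is optimal for H_(t'-1) but not for H_t'.
     Update M to an optimal assignment of H_t';  t ← t'
  END
  RETURN M and the prices given by Lemma 2 for H_(m-r).
END.
```

The bisection needs no monotonicity. It keeps a lower index at which $M$ is optimal and an upper index at which it is not.

**Figure 3. Algorithm to add one row, after Karp [11].**

```
PROCEDURE AUGMENT[M,p,i0]
BEGIN
  o(i0) ← 0
  Start a heap with the request (i0,1), of key x_(i0,1).
  LOOP
     Remove an item of least key δ (the oldest, in a tie).
     IF it is a request (i,a) THEN
        j ← π_i(a)                ! entry (i,a) is examined !
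        IF j is exposed THEN parent(j) ← i; EXIT LOOP
        Insert the edge (i,j) with key o(i) + x_(i,a) + p_j.
        Insert the request (i,a+1) with key o(i) + x_(i,a+1).
     ELSE IF it is an edge (i,j) with j not yet reached THEN
        Mark j reached;  D(j) ← δ;  parent(j) ← i
        k ← the row matched to j;  o(k) ← δ - c_kj - p_j
        Insert the request (k,1) with key o(k) + x_(k,1).
  END
  FOR each reached column j DO p_j ← p_j + δ - D(j)
  Augment M along the parent edges leading to the exposed column.
END.
```

The *reached rows* are $i_0$ and the mates of the reached columns.

# CHAPTER III

# Probabilistic analysis of the heuristic

In this chapter $C$ is $\kappa$-exchangeable. We bound the number of passes made by REPAIR, and then the work left for AUGMENT.

## III.1 Some lemmas

A price vector is *supported* if, for every nonempty set $J$ of columns of positive price, more than $|J|$ rows are tight to a column of $J$. For a price vector $p$ of the complete instance, put

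$$\rho_i(p)=|\{a:x_{ia}<u_i(p)\}|.$$

This number is nondecreasing in $p$. The following lemmas are proved in Appendix A. Only the first uses the randomness of $C$.

**Lemma 1.** Conditionally on $x$, the $\pi_i$ are independent, and almost surely the following hold.

(a) Given also $\pi_i(1),\dots,\pi_i(a-1)$, each remaining column equals $\pi_i(a)$ with probability at least $1/(\kappa n)$.

(b) For $a\ne b$ and $j\ne j'$,

$$P(\pi_i(a)=j)\le\frac{\kappa}{n},\qquad P(\pi_i(a)=j,\ \pi_i(b)=j')\le\frac{\kappa^2}{n(n-1)}.$$

**Lemma 2.** Let $M$ be an assignment of a sparse instance with $N$ edges. In expected time $N^{9/5+o(1)}$ one can decide whether $M$ is optimal and, if so, find a supported $p$ for which $(M,p)$ is an equilibrium. If the costs of one row are then changed, a new optimal assignment can be found in $O(N\log N)$ further steps.

**Lemma 3.** An optimal assignment of $H_0$ can be found in expected time $qN^{1+o(1)}$.

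**Lemma 4.** Let $(M,p)$ be an equilibrium in $C$ with $i_0$ exposed. AUGMENT returns an equilibrium $(M',p')$ covering $i_0$ and the rows of $M$, with $p'\ge p$. Moreover:

(a) The edges of $M$ and the parent edges are tight under $p'$.

(b) In a reached row $i$, every entry with $x_{ia}<u_i(p')$ is examined, and none with $x_{ia}>u_i(p')$ is examined. Every other row of $M$ has $u_i(p')=u_i(p)$.

(c) The call takes $O\big((m+\sum_i\rho_i(p'))\log m\big)$ steps, counting a list access as one step.

**Lemma 5.** Let $(M^*,p^*)$ be an equilibrium covering all rows of $C$.

(a) Every supported price vector $p$ of $C$ satisfies $p\le p^*$.

(b) In Lemma 4, if $p\le p^*$, then $p'\le p^*$.

## III.2 The expected number of critical steps

Call step $t$ *critical* if $H_{t-1}$ and $H_t$ have different sets of optimal assignments. Each pass of REPAIR finds a new critical step. Let $K=K(x,\pi)$ be the expected number of critical steps over the random order, with the lists held fixed.

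We condition on $x$ throughout this section. This fixes the landmarks and the rounded costs.

### III.2.1 Changing one row

Let $I_{iab}$ be empty if $\Delta_{iab}$ is a landmark, and let $I_{iab}=[\Delta^-_{iab},\Delta^+_{iab}]$ otherwise. Fewer than $s$ differences lie strictly between two consecutive distinct landmarks. A real number lies in at most two of the closed intervals between such landmarks. Therefore

$$|\{(i,a,b):\gamma\in I_{iab}\}|\le2s\qquad\text{for every real }\gamma.\tag{3}$$

Fix disjoint sets of rows $X,Y$ with $|X|+|Y|=m-r-1$. Let $B$ be the set of the other $r+1$ rows. Let $F$ be the sparse instance with true rows $X$ and rounded rows $Y$.

For each column $j$ of $C$, let $g_j$ be the increase in the optimal cost of $F$ when $j$ is forbidden. It is finite because of the private columns. For $i\in B$ put

$$g_{ia}=g_{\pi_i(a)}\quad(a\le d),\qquad g_{i,d+1}=0.$$

Suppose that row $i\in B$ is added to $F$, with option costs $z_1,\dots,z_{d+1}$. The optimal assignments are exactly those consisting of an option $a$ that minimizes $z_a+g_{ia}$, together with a cheapest assignment of $F$ avoiding the column of that option.

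Call $i$ *ambiguous* if $g_{ia}-g_{ib}\in I_{iab}$ for some $a<b$. If $i$ is not ambiguous, then for all $a<b$ the two numbers

$$(x_{ib}-x_{ia})-(g_{ia}-g_{ib}),\qquad (y_{ib}-y_{ia})-(g_{ia}-g_{ib})$$

are both positive, both zero or both negative. Indeed, if $\Delta_{iab}$ is a landmark, they are equal by (2). Otherwise the interval $I_{iab}$ contains $x_{ib}-x_{ia}$ and $y_{ib}-y_{ia}$, but not $g_{ia}-g_{ib}$.

Hence a row that is not ambiguous gives the same optimal assignments whether it is added as a true row or as a rounded row.

### III.2.2 The number of ambiguous rows

Let $Z(X,Y)$ be the number of ambiguous rows in $B$. Condition also on the lists of the rows in $X\cup Y$. The $g_j$ are then fixed, so $Z(X,Y)$ is a sum of independent indicators. By Lemma 1(b) and (3), its mean is at most

$$\frac{\kappa^2}{n(n-1)}\sum_{j\ne j'}\ \sum_{i\in B}\ \sum_{a<b\le d}\mathbf 1[g_j-g_{j'}\in I_{iab}]\;+\;\frac{\kappa}{n}\sum_j\ \sum_{i\in B}\ \sum_{a\le d}\mathbf 1[g_j\in I_{i,a,d+1}]\;\le\;4\kappa^2s.$$

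A sum $Z$ of independent indicators satisfies $E(e^Z)\le\exp((e-1)E(Z))$. Consequently

$$E\big(e^{Z(X,Y)}\big)\le e^{7\kappa^2s}.\tag{4}$$

### III.2.3 Averaging over the order

Put $X_t=\{i_1,\dots,i_{t-1}\}$ and $Y_t=\{i_{t+1},\dots,i_{m-r}\}$. Given the lists and these two sets, $i_t$ is uniform among the other $r+1$ rows. This is why $r$ rows were set aside.

Step $t$ can be critical only if $i_t$ is ambiguous for $(X_t,Y_t)$. Thus

$$K\le\sum_{t=1}^{m-r}\frac{E_{\rm order}\,Z(X_t,Y_t)}{r+1}=\frac{m-r}{r+1}\,W\le dW,$$

where $W$ is a convex combination of the variables $Z(X,Y)$, with weights that do not depend on the lists. By convexity and (4), $E(e^W)\le e^{7\kappa^2s}$. Markov's inequality gives $P(W>8\kappa^2s)\le e^{-\kappa^2s}$. We have proved the following.

**Theorem 1.** If $C$ is $\kappa$-exchangeable, then

$$P(K>8\kappa^2sd)\le e^{-s}.$$

## III.3 The number of entries below the optimal thresholds

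For the analysis only, start with the empty matching and zero prices, and apply AUGMENT to rows $1,\dots,m$. Let $(M^*,p^*)$ be the result, and put

$$R=\sum_i\rho_i(p^*).$$

By Lemma 4(b), each entry counted in $R$ was examined in the last call that reached its row. So $R$ is at most the number of distinct entries examined.

Condition on $x$. The run learns about $\pi$ only by examining entries. An examined column is matched from then on, since examining an exposed column ends the call and matches that column.

Suppose that entry $(i,a)$ is about to be examined for the first time, and that $k$ columns are matched. The entries of row $i$ examined so far are exactly the first $a-1$, and their columns are all matched. By Lemma 1, given the whole history, $\pi_i(a)$ is exposed with probability at least

$$\frac{n-k}{\kappa n}\ge\frac{m-k}{\kappa m}.$$

The number $k$ increases by one exactly when this happens.

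The number of distinct entries examined is therefore stochastically at most the time needed to collect $m$ coupons, when each draw yields each coupon with probability $1/(\kappa m)$. A union bound over the coupons gives

$$P(R>mh)\le m\Big(1-\frac1{\kappa m}\Big)^{mh}\le me^{-h/\kappa}.\tag{5}$$

## III.4 Completion of the matching

Suppose that REPAIR returns $(M,p)$. This is an equilibrium of $H_{m-r}$, in which every row is true, and $p$ is supported. A private column is adjacent to only one row, so its price is zero.

For a row $i$ of $H_{m-r}$, the least value of cost plus price in that instance is thus

$$v_i=\min\Big\{\min_{a\le d}\big(x_{ia}+p_{\pi_i(a)}\big),\ x_{i,d+1}\Big\}.$$

Extend $p$ by zeros, as in step 4. Every omitted entry of row $i$ costs at least $x_{i,d+1}$. Hence $v_i\le u_i(p)$, where $u_i$ refers to $C$. A row tight to a non-private column in $H_{m-r}$ is therefore tight to it in $C$.

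It follows that step 4 leaves an equilibrium in $C$ with supported prices. By Lemma 5(a), $p\le p^*$.

If row $i$ was matched to its private column, then

$$x_{i,d+1}=v_i\le u_i(p)\le u_i(p^*),$$

and so $\rho_i(p^*)\ge d$ by (1). There are at most $R/d$ such rows. Hence step 5 makes at most $r+R/d$ calls.

By Lemma 5(b), the prices never exceed $p^*$ during these calls. By Lemma 4(c), the number of steps needed to complete step 5 is

$$O\big((r+R/d)(m+R)\log m\big).\tag{6}$$

# CHAPTER IV

# Time complexity and probability of success

## IV.1 Worst case time complexity

Step 1, including the initialization of arrays indexed by columns, takes $O(mn)$ time. Count each list access as one step. The rest of QHEUR then takes

$$O(md^3+md^2\log m)+O(hm^{1.98})+O(m^{1.99})=O(m^{1.99})$$

steps. A list access costs $O(\log n)$, and $m^{1.99}\log n\le mn^{0.99}\log n=O(mn)$. So the total time is $O(mn)$ on every input.

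If QHEUR does not fail, it returns an equilibrium covering all rows, by section III.4 and Lemma 4. This conclusion uses no assumption on $C$.

## IV.2 Probability of success

Fix lists for which $K\le8\kappa^2sd$ and $R\le mh$. By Lemmas 2 and 3, an uninterrupted run of REPAIR has expected time at most

$$qN^{1+o(1)}+O\big((K+1)\log m\big)\,N^{9/5+o(1)}\le m^{0.95+1.025+o(1)}+m^{0.125+1.845+o(1)}=m^{1.975+o(1)}.$$

For large $m$, Markov's inequality shows that a run is abandoned with probability at most $1/2$. The runs are independent given the lists, so step 3 fails with probability at most $2^{-h}$.

By (6), step 5 needs $O(m^2h^2d^{-1}\log m)=O(m^{1.985}\log m)$ steps. For large $m$ it does not fail.

By Theorem 1 and (5), the total probability of failure for large $m$ is at most

$$e^{-s}+me^{-h/\kappa}+2^{-h}=O\big(\exp(-m^{1/250})\big).$$

This proves our main result.

**Theorem 2.** On every real $m\times n$ matrix with $m\le n$, QHEUR stops in $O(mn)$ time. It either returns an optimal assignment, with prices certifying its optimality, or reports failure. If the matrix is $\kappa$-exchangeable for a fixed $\kappa$, the probability of failure is $O(\exp(-m^{1/250}))$. In particular, this holds for independent, identically distributed costs with any distribution.

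# CHAPTER V

# Applications and related problems

## V.1 An exact algorithm

When QHEUR fails, run the Hungarian method. This adds $O(m^2n\exp(-m^{1/250}))=O(n)$ to the expected time.

**Corollary 1.** There is a randomized algorithm that solves every $m\times n$ assignment problem, $m\le n$, exactly. For each fixed $\kappa$, its expected time on $\kappa$-exchangeable matrices is $O(mn)$.

For $n\ge2$, this order is best possible among algorithms that are correct on all real matrices, because such an algorithm must read every entry. An unread entry could be made very large if the answer uses it, or very negative if it does not. In either case the answer would become wrong.

## V.2 Expected value of the assignment sum

Let $m=n$, and let the costs be independent and uniform on $[0,1]$. If $\xi$ is exponential with mean one, then $1-e^{-\xi}$ is uniform and is at most $\xi$. By [14, 16], the expected optimum is therefore at most

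$$\sum_{k=1}^mk^{-2}<\frac{\pi^2}6-\frac1{m+1}.$$

When QHEUR fails, return any assignment. This adds $O(m\exp(-m^{1/250}))$ to the expected cost, which is less than $1/(m+1)$ once $m$ exceeds an absolute constant. For smaller $m$, use the Hungarian method.

**Corollary 2.** There is a randomized heuristic with worst-case time $O(m^2)$ whose expected assignment sum, for independent uniform costs on $[0,1]$, is less than $\pi^2/6$ for every $m$.

By Aldous's theorem [1], no smaller constant is possible in any amount of time.

## V.3 Sorted rows

Suppose that the rows are supplied already sorted, with ties in independent random order. The heaps of step 1 are then unnecessary, and Theorem 2 holds with time $O(n+m^{1.99})$. For square $\kappa$-exchangeable matrices, the optimum is thus found with high probability in less time than it takes to read the matrix.

# CHAPTER VI

# Conclusion

For independent, identically distributed costs, the optimal assignment can be found in expected time proportional to the size of the matrix. Table 1 compares the results for $m=n$.

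The exponents $1.99$ and $1/250$ have not been optimized. The implied constants are very large, and we make no claim of practical speed.

**Table 1. Algorithms for random $m\times m$ matrices.**

| Algorithm | Costs | Result | Time |
|---|---|---|---|
| Lai [13] | uniform on $[0,1]$ | expected sum $<6$ | $O(m^2)$ |
| Karp, Rinnooy Kan, Vohra [12] | uniform on $[0,1]$ | expected sum $\le3+o(1)$ | $O(m^2)$ |
| Corollary 2 | uniform on $[0,1]$ | expected sum $<\pi^2/6$ | $O(m^2)$ |
| Schwartz, Steger, Weißl [19] | uniform integers | optimum | $O(m^2)$ expected |
| Karp [11] | independent reals, i.i.d. within each row | optimum | $O(m^2\log m)$ expected |
| Corollary 1 | $\kappa$-exchangeable reals | optimum | $O(m^2)$ expected |

# APPENDIX A

# Proofs of Lemmas

### Proof of Lemma 1

The pairs $(x_i,\pi_i)$ are independent, so the $\pi_i$ are independent given $x$.

In row $i$, apply a transposition $\tau$ of two columns to both the costs and the tie-breaking order. That order is uniform and independent of the costs, so the probability of any event changes by a factor of at most $\kappa$. The operation preserves $x_i$ and replaces $\pi_i$ by $\tau\circ\pi_i$. Hence, almost surely,

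$$P(\pi_i=\tau\circ\omega\mid x)\le\kappa\,P(\pi_i=\omega\mid x)$$

for all orderings $\omega$ and all transpositions $\tau$.

(a) Transposing two remaining columns preserves the given initial segment. Their conditional probabilities thus differ by a factor of at most $\kappa$. Some remaining column has probability at least $1/n$, and the claim follows.

(b) A column can be sent to any other by one transposition. An ordered pair of distinct columns can be sent to any other by at most two. Compare with the least likely column and the least likely pair. ∎

### Proof of Lemma 2

Write $w$ for the costs. Form a digraph on the columns and a source $\sigma$. Join $\sigma$ to every column by an arc of length zero. For each $(i,j)\in M$ and each other option $j'$ of row $i$, add an arc $j\to j'$ of length $w_{ij'}-w_{ij}$. Apply Fact B.

Moving the rows along a cycle, or along a path ending at an exposed column, gives another assignment. The cost changes by the length of the cycle or path. So $M$ is not optimal if there is a negative cycle, or an exposed column at negative distance.

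Otherwise put $p_j=-\operatorname{dist}(\sigma,j)$. These prices are nonnegative and vanish on exposed columns. The triangle inequality gives $w_{ij}+p_j\le w_{ij'}+p_{j'}$ for $(i,j)\in M$, with equality when $j\to j'$ lies on a shortest path. Thus $(M,p)$ is an equilibrium, and $M$ is optimal.

Let $J$ be a nonempty set of columns of positive price. They are matched, and their $|J|$ mates are tight to them. Take a shortest path from $\sigma$ to a column of $J$, and let $j'$ be its first column in $J$. The distance of $j'$ is negative, so its predecessor is not $\sigma$, and is a column outside $J$. The mate of that column is one more row tight to $j'$. Hence $p$ is supported.

To change the costs of row $i$, remove it from its column $j$. Find a simple shortest path from $\sigma$ to $j$ by searching the arcs on which equality holds, and move the other rows along it. Their new edges are tight. The column left exposed is the first on the path, and its price is zero. We now have an equilibrium for all rows but $i$. One step of the Hungarian method adds row $i$, with its new costs, in time $O(N\log N)$. ∎

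### Proof of Lemma 3

We first pass to perfect matchings. Add a disjoint copy of the graph of $H_0$, and join each column to its copy. Give all new edges cost zero. The resulting graph is bipartite, with $O(N)$ edges and $\nu=O(N)$ vertices on each side. Its perfect matchings restrict to assignments of $H_0$, and every assignment extends to a perfect matching of the same cost. Each edge cost $w_e$ is a signed sum of at most $d$ landmarks.

Let $L$ be the power of two with $2\nu^2\le L<4\nu^2$. Repeat the following round.

1. Choose a spanning forest of the current graph. Subtract vertex potentials from $w$ so that the resulting costs $\bar w$ vanish on the forest. This changes the costs of all perfect matchings equally. Put $\mu=\max_e|\bar w_e|$.
2. If $\mu=0$, return any perfect matching of the current graph, found by Fact A.
3. Otherwise compute $\hat w_e=\lfloor L\bar w_e/\mu\rfloor$. Binary long division does this with $O(\log L)$ additions, subtractions and comparisons per edge.
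4. By Fact A, find an optimal perfect matching $\hat M$ for $\hat w$, with integer reduced costs $z_e\ge0$ that vanish on $\hat M$. Delete every edge with $z_e\ge\nu$.

*No optimal matching is lost.* Suppose that a perfect matching $M$ contains a deleted edge. Each rounding error lies in $[0,1)$, so

$$\frac L\mu\,\bar w(M)\ \ge\ \hat w(M)\ \ge\ \hat w(\hat M)+\nu\ >\ \frac L\mu\,\bar w(\hat M).$$

Thus $M$ is not optimal. When $\mu=0$, all remaining perfect matchings have the same cost, so the output is optimal.

*Each round more than halves $\mu$.* For a surviving edge, the number

$$z_e+\big(L\bar w_e/\mu-\hat w_e\big)$$

lies in $[0,\nu)$. These numbers differ from $Lw_e/\mu$ only by vertex potentials, which cancel in the alternating sum around a cycle. A cycle has at most $\nu$ edges of each sign. So the alternating sum of $w$ around any surviving cycle has absolute value less than $\nu^2\mu/L\le\mu/2$.

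In the next round, each nonzero $\bar w_e$ is the alternating sum of $w$ around the cycle that $e$ forms with the new forest. This proves the claim.

*There are $O(q\log m)$ rounds.* Let $\mu_1,\dots,\mu_k$ be the successive positive values of $\mu$. Each exceeds the sum of all later ones, so their $2^k$ subset sums are distinct.

Each $\mu_l$ is an alternating sum around a cycle, and hence a signed sum of at most $2\nu d$ landmarks. Every subset sum is therefore an integer combination of the $q$ landmarks, with coefficients of absolute value at most $2\nu dk$. It follows that

$$2^k\le(4\nu dk+1)^q.$$

Since $\nu$, $d$ and $q$ are polynomially bounded in $m$, this gives $k=O(q\log m)$. Each round takes expected time $N^{1+o(1)}$. ∎

### Proof of Lemma 4

Give an edge from a matched row $i$ to a column $j$ the length $c_{ij}+p_j-u_i(p)\ge0$. Give an edge from $i_0$ to $j$ the length $c_{i_0j}+p_j$. Join each matched column to its mate by an arc of length zero. Only arcs leaving the source $i_0$ can be negative, so Dijkstra's algorithm applies. The label offered to $j$ by a reached row $i$ is $o(i)+c_{ij}+p_j$.

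Prices are nonnegative and the lists are increasing. So the label of an unexamined edge is at least the key of the pending request of its row. When a request reveals an exposed column, its key equals the label of that edge. Hence AUGMENT reaches columns in the order of Dijkstra's algorithm, at their true distances $D(j)$. It stops at a nearest exposed column, whose distance is the final value of $\delta$. No list is exhausted, since each contains an exposed column.

Every reached column has $D(j)\le\delta$, so $p'\ge p$. For a reached row $i$, the label $o(i)+c_{ij}+p_j$ is at least $D(j)$ if $j$ is reached, and at least $\delta$ otherwise. Thus

$$c_{ij}+p'_j\ge\delta-o(i)\qquad\text{for all }j,$$

with equality on the parent edges of $i$ and on its edge of $M$, if it has one. In particular, $u_i(p')=\delta-o(i)$.

The column of any other matched row keeps its price. That row therefore stays tight and keeps its value of $u_i$. Exposed columns keep price zero. This proves (a) and the last assertion of (b), and shows that $(M',p')$ is an equilibrium.

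Before each removal, the heap contains an item with key at most the final $\delta$. To see this, take the first unreached column on the final augmenting path. Its parent edge is either in the heap, or is represented by a request whose key is no larger than its label. So every examined entry satisfies $o(i)+x_{ia}\le\delta$.

At the end, every pending request has key at least $\delta$, and the last one removed has key $\delta$. So every entry of a reached row with $o(i)+x_{ia}<\delta$ has been examined. This proves (b).

By (1) and (b), at most $\rho_i(p')+1$ entries of row $i$ are examined. Each accounts for $O(1)$ heap operations. All examined columns but the last are matched, so the heap has $O(m^2)$ items. This proves (c). ∎

### Proof of Lemma 5

Let $p$ be any price vector, and let $J$ be the set of columns on which $p_j-p_j^*$ is largest. We claim that at most $|J|$ rows are tight under $p$ to a column of $J$.

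Let row $i$ be tight to $j\in J$, and let $j^*$ be its column in $M^*$. Then

$$c_{ij}+p_j\le c_{ij^*}+p_{j^*},\qquad c_{ij^*}+p^*_{j^*}\le c_{ij}+p^*_j.$$

Adding gives $p_{j^*}-p^*_{j^*}\ge p_j-p^*_j$, so $j^*\in J$. Since $M^*$ is a matching, the claim follows.

(a) If $p\not\le p^*$, all columns of $J$ have positive price. The claim then contradicts the assumption that $p$ is supported.

(b) Suppose that $p\le p^*$ but $p'\not\le p^*$, and define $J$ using $p'$. The price of every column of $J$ was raised, so these columns are reached and are matched in $M$. By Lemma 4(a), their $|J|$ mates in $M$ are tight to them under $p'$.

The parent of the first column of $J$ to be reached is also tight to that column. This parent is either $i_0$ or the mate of a column reached earlier, so it is not one of those $|J|$ rows. This contradicts the claim. ∎
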